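# Consistent Restoration from Finitely Many Pairs via Generator-Aware Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative restoration when the prior is arbitrary and the degradation is known only through paired examples and a model class. Suppose a generator is reweighted by a consistency score learned without looking at that generator. In the worst case, this cannot reduce inconsistency without increasing the Kullback–Leibler divergence from the posterior, whatever the sample size.

We show that the trade-off disappears when the score is fitted against the generator's own samples. Assume that some rule for choosing among $K$ samples fits every degradation in the class about as well as real data do. Then our algorithm does so too, up to a constant factor and an error set by the complexity of the class, and its expected divergence exceeds the generator's by at most a prescribed $\delta$. With access to the generator's probabilities and unrestricted computation, the assumption can be dropped, and the rate for exact consistency is minimax optimal for small $\delta$. For bounded real measurements with arbitrary noise, a guarantee of this kind exists exactly when the forward regression problem is learnable.

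## 1 Introduction

A restored image is consistent if degrading it reproduces the measurement. Floros et al. (2025) propose consistency as a minimal requirement for trusting generative super-resolution, and ask how it can be combined with high quality. Their method first fits an invertible network to the degradation. A diffusion model then fills in whatever the fitted degradation leaves undetermined.

The fitted degradation, however, is only known to be accurate on real images. The generator produces other images, and its mistakes may fall exactly where the fit is wrong. Learning the posterior accurately would solve this, but that is far harder than learning a degradation. This leads to our question:

*Can a generator be made consistent, without making it worse, from only as much data as it takes to learn the degradation?*

We measure quality by the Kullback–Leibler (KL) divergence from the true posterior. The answer depends on whether the degradation is learned with or without reference to the generator.

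- **Learning it separately can fail.** For a class of one-neuron coupling layers, reweighting by any score computed from the training pairs alone has worst-case inconsistency at least $e^{-\kappa}$, where $\kappa$ is its worst-case divergence. More data does not help (Theorem 1).
- **Learning it against the generator succeeds.** We repeatedly find a degradation that explains the real pairs but not the generated ones, and penalize its residual. This competes with every rule that selects one of $K$ generated samples, and, up to an additive $\delta$, the divergence *decreases* in proportion to the probability mass moved (Theorem 2). A version with unrestricted computation works for every generator. For exact consistency, it nearly matches rejection sampling with the true degradation (Theorem 3).

Theorems 4 and 5 show that the sample requirements of the latter version are necessary.

Earlier work on learning from correct demonstrations guarantees a correct output but does not control its distribution (Joshi et al., 2025; Pour et al., 2026; Hanneke et al., 2026). Work that controls both is unconditional (Wu et al., 2024) or queries a validity oracle (Hanneke et al., 2018). Section 5.1 gives a comparison and the sources of our techniques.

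## 2 Generative Pseudoinverses

A generative pseudoinverse is a bijection $x\leftrightarrow(y,z)$ whose first block $\hat{\mathcal D}$ is trained to imitate a degradation $\mathcal D$. Inverting it at any $z$ gives an image that is exactly consistent with $\hat{\mathcal D}$.

Floros et al. (2025) bound the mean squared error with respect to $\mathcal D$ by $2(\dim\mathcal Y)\sigma^2$. Their bound assumes that the model has exactly the true prior and exactly the likelihood $\mathcal N(y;\mathcal D(x),\sigma^2I)$. Without such assumptions, the architectural guarantee concerns $\hat{\mathcal D}$ only, as Ehrlich et al. (2026) also point out. The gap is visible in the experiments of Floros et al., where changing only the sampler for $z$ changes the consistency error fivefold.

## 3 Uniform Convergence

Let $\mathcal X$ be a set of images, $(\mathcal Y,\rho)$ a metric space of diameter at most one, and $\mathcal H$ a class of maps $\mathcal X\to\mathcal Y$. All distributions are countably supported, as they are for digital data. No bound depends on the size of a support. For $h\in\mathcal H$ and a law $\mu$ on pairs, put

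$$\ell_h(x,y)=\rho(h(x),y)^2,\qquad C_h(\mu)=(\mathbb E_\mu\ell_h)^{1/2}.$$

Under the discrete metric, $C_h(\mu)^2$ is the probability that $h(x)\ne y$.

Fix $n$ and $\gamma\ge0$. Let $\mathcal N$ be a finite number such that, on any $2n$ pairs, the residual vectors $(\rho(h(x_i),y_i))_{i\le2n}$, $h\in\mathcal H$, are covered to root mean square distance $\gamma$ by $\mathcal N$ vectors in $[0,1]^{2n}$. Define

$$\tau(\beta)=2\gamma+2\sqrt{\frac{\log(2\mathcal N/\beta)}{n}}.$$

Note that $\tau(\beta)^2\ge4/n$ for $\beta\le1/2$. The next lemma is a standard type of estimate (compare Györfi et al., 2002, Chapter 11).

**Lemma 1 (Appendix A).** *Take $n$ independent random pairs, not necessarily identically distributed. Let $\hat\mu$ be their empirical law and $\mu$ the average of their laws. With probability at least $1-\beta$, we have $|C_h(\hat\mu)-C_h(\mu)|\le\tau(\beta)$ for all $h\in\mathcal H$.*

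Two cases are useful to keep in mind.

- For a network with $W$ weights in $[-1,1]$ whose output is $\lambda$-Lipschitz in the weights for the maximum norm, $\gamma=n^{-1/2}$ gives $\tau^2=O\big((W\log(2+\lambda n)+\log(1/\beta))/n\big)$.
- For the discrete metric, let $d$ be the *graph dimension*, that is, the VC dimension of the sets $\{(x,y):h(x)\ne y\}$. For $1\le d\le n$, Sauer's lemma with $\gamma=0$ gives $\tau^2=O\big((d\log(en/d)+\log(1/\beta))/n\big)$.

## 4 Proposed Method

Let $P$ be an unknown law on $\mathcal X\times\mathcal Y$, with measurement marginal $q$ and posterior $P(\cdot|y)$. The problem is *noiseless* if $y=\mathcal D(x)$ for some $\mathcal D\in\mathcal H$. In general, $C_{\mathcal D}(P)$ is the noise level. We are given a conditional generator $g(x|y)$ that is independent of our training data.

**Definition 1 (Consistency and quality).** Identify a sampler $\pi(x|y)$ with the law $q(y)\pi(x|y)$. Its consistency error under $h$ is $C_h(\pi)$. Its divergence is

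$$\mathrm{KL}(\pi)=\mathbb E_{y\sim q}\,D_{\mathrm{KL}}\big(P(\cdot|y)\,\|\,\pi(\cdot|y)\big).$$

The divergence is an upper bound on the KL divergence from the prior to the law of the restored images. It is infinite for a sampler that discards any part of the posterior.

**Definition 2 (Decoupled reweighting).** A decoupled method uses the training pairs, but not $g$, to compute a weight $w(x,y)\ge0$. It outputs $\pi(x|y)\propto w(x,y)g(x|y)$.

This includes restricting $g$ to the feasible set of a fitted $\hat{\mathcal D}$, and multiplying $g$ by a Gaussian likelihood centered at $\hat{\mathcal D}(x)$. It also includes ensembles and uncertainty penalties built from the pairs.

Let $\mathcal H_{\rm ReLU}$ consist of the maps $(u,v)\mapsto u+\mathrm{ReLU}(a^\top v+b)$ from $\mathbb Z\times\mathbb Z^2$ to $\mathbb Z$, with integer parameters and the discrete metric. Each is the first block of an additive coupling layer.

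**Theorem 1 (Appendix B).** *Fix any sample size and any decoupled method. Suppose that, on every noiseless problem for $\mathcal H_{\rm ReLU}$ with $g(x|y)\ge P(x|y)/2$, it satisfies $\mathbb E\,C_{\mathcal D}(\pi)^2\le\varepsilon$ and $\mathbb E\,\mathrm{KL}(\pi)\le\kappa$. Then $\varepsilon\ge e^{-\kappa}$.*

Leaving $g$ unchanged already achieves $\varepsilon=1/2$ and $\kappa=\log2$. No decoupled method can improve the first guarantee without worsening the second.

### 4.1 Reweighting Against the Generator

A *$K$-selection rule* draws $K$ independent candidates from $g(\cdot|y)$ and returns one of them, by any randomized procedure. Given a score $s(x,y)\ge0$, let $\pi_s$ be the rule that returns candidate $x_k$ with probability proportional to $e^{-s(x_k,y)}$. Our score is a sum of squared residuals, so for Euclidean $\rho$ the weight is a product of Gaussian likelihoods.

> **Algorithm 1: Generator-aware reweighting**
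>
> **Input:** $n$ pairs from $P$ with empirical law $\hat P$; $n-1$ further measurements from $q$; a query $y\sim q$, all independent; sampling access to $g$.
>
> **Parameters:** $K\ge3$, $B\ge1$, $\delta\in(0,1)$.
>
> 1. Set $T=\lceil n\log K\rceil$, $\tau=\tau\big(\delta/(T+4)^2\big)$ and $b_h=B\,(C_h(\hat P)+6\tau)$.
> 2. Insert $y$ at a uniformly random position among the further measurements, giving $y_1,\dots,y_n$. Set $s=0$.
> 3. Repeat at most $T$ times:
>    - Draw $\hat x_j\sim\pi_s(\cdot|y_j)$ independently. Let $\hat\mu$ be the empirical law of the pairs $(\hat x_j,y_j)$.
>    - If $C_h(\hat\mu)\le3b_h$ for all $h\in\mathcal H$, leave the loop.
>    - Otherwise choose a violating $h$, without using the position of the query, and set $s\leftarrow s+\ell_h$.
> 4. **Return** a fresh sample from $\pi_s(\cdot|y)$.

Let $\pi$ be the law of the output given the training data and the query. Write $\mathrm{TV}(\pi,g)$ for the total variation distance, averaged over $y\sim q$.

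**Theorem 2 (Appendix C).** *Suppose that some $K$-selection rule $\nu$, which may depend on $P$, satisfies*

$$C_h(\nu)\le B\,(C_h(P)+\tau)\quad\text{for all }h\in\mathcal H.\tag{1}$$

*Then Algorithm 1 satisfies*

$$\big(\mathbb E\,C_h(\pi)^2\big)^{1/2}\le3B\,(C_h(P)+8\tau)\quad\text{for all }h\in\mathcal H,\tag{2}$$

$$\mathbb E\,\mathrm{KL}(\pi)\le\mathrm{KL}(g)-\tfrac15\,\mathbb E\,\mathrm{TV}(\pi,g)+\delta.\tag{3}$$

*It draws at most $(nT+1)K$ samples from $g$ and makes at most $T$ searches over $\mathcal H$.*

On a noiseless problem, the mean squared error under the true degradation is therefore $O(B^2\tau^2)$. Nothing is assumed about the quality of $\nu$, whose divergence may be infinite.

Condition (1) is necessary up to constants, in the following sense. Any method that returns one of $K$ fresh candidates is, after averaging over its training data, a $K$-selection rule. If it satisfies (2), then (1) holds with $24B$ in place of $B$.

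**Remark 1.** Condition (1) holds in the following two cases.

(a) Suppose $g(x|y)\ge P(x|y)/M$ and $K\ge M\log n$. Rejection sampling returns an exact posterior sample except with probability $(1-1/M)^K\le1/n\le\tau^2$. So (1) holds with $B=1$.

(b) Suppose $\rho$ is Euclidean, $\mathcal H$ consists of linear maps, and the problem is noiseless. Let $\nu$ satisfy $C_{\mathcal D}(\nu)\le\tau$ and $\mathbb E_\nu xx^\top\preceq B^2\,\mathbb E_Pxx^\top$. The triangle inequality gives $C_h(\nu)\le\tau+BC_h(P)$. No bound on likelihood ratios is needed here.

Case (a) covers the problems of Theorem 1. For $\mathcal H_{\rm ReLU}$, the residuals on $2n$ pairs are determined by the signs of $4n$ affine functions of three parameters, so $\mathcal N=O(n^3)$. With $K=O(\log n)$ and $\delta=1/n$, Algorithm 1 achieves $\varepsilon=O(\log n/n)$ and $\kappa\le\log2+1/n$.

**Remark 2.** The loop in Algorithm 1 includes the query. If unpaired measurements are plentiful, one can leave the query out and use $n$ fresh measurements in each round. This trains one score for all queries. Under (1), with probability at least $1-\delta$, the sampler $\pi_s$ satisfies (2) and (3) without the expectations and without the additive $\delta$ (Appendix C).

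### 4.2 Refinement via Information Projection

Condition (1) is needed because the output must be one of $K$ samples. If we may use the probabilities $g(x|y)$ and ignore computation, it can be dropped, and the factor in front of the noise level becomes one.

**Theorem 3 (Appendix D).** *Let $\delta\in(0,1)$ and $\tau=\tau(\delta^2/(16n))$. There is a method using the same data such that, for every $P$, every $g$ and every $h\in\mathcal H$,*

$$\big(\mathbb E\,C_h(\pi)^2\big)^{1/2}\le C_h(P)+4\tau,\qquad\mathbb E\,\mathrm{KL}(\pi)\le\mathrm{KL}(g)+\delta.$$

*Suppose further that the problem is noiseless, $\rho$ is discrete, $\varepsilon:=4\tau^2\le1/2$, and $g(\mathcal D^{-1}(y)|y)\ge\alpha>0$ on the support of $q$. Let $g_{\mathcal D}$ be $g$ conditioned on $\mathcal D(x)=y$. Then the same method satisfies*

$$\mathbb E\,\mathrm{KL}(\pi)\le\mathrm{KL}(g_{\mathcal D})+\delta+2\varepsilon\log\frac{e}{\alpha\varepsilon}.$$

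The sampler $g_{\mathcal D}$ is what rejection sampling with the true degradation produces. The method approaches its quality without ever learning whether a generated image was consistent.

## 5 Optimality

For the discrete metric, Theorem 3 gives inconsistency $O\big((d\log(eN/d)+\log(1/\delta))/N\big)$ on noiseless problems from $N\ge2d$ pairs. Both terms are necessary.

**Theorem 4 (Appendix E).** *There are absolute constants $c,C>0$ such that the following holds. Let $\mathcal H$ be the indicators of subsets of $\mathbb N$ of size at most $d$, which has graph dimension $d\ge1$. Let $N\ge Cd$ and $0<\delta\le d/N$. Suppose a method uses $N$ pairs and full knowledge of $g$, and satisfies $\mathbb E\,\mathrm{KL}(\pi)\le\mathrm{KL}(g)+\delta$ on all noiseless problems with $g\ge P/2$. Then, on one of these problems,*

$$\mathbb E\,C_{\mathcal D}(\pi)^2\ge c\min\left\{1,\frac{d\log(N/d)+\log(1/\delta)}{N}\right\}.$$

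Say that *consistency is free* for $\mathcal H$ if, for every $\eta>0$, some method with a fixed finite sample size satisfies

$$\mathbb E\,C_h(\pi)^2\le C_h(P)^2+\eta,\qquad\mathbb E\,\mathrm{KL}(\pi)\le\mathrm{KL}(g)+\eta\tag{4}$$

for all $P$, all $g$ and all $h\in\mathcal H$.

**Theorem 5 (Appendix F).** *Let $\mathcal Y=[0,1]^m$ and $\rho(y,y')=\|y-y'\|_2/\sqrt m$. Consistency is free for $\mathcal H$ if and only if each coordinate of $\mathcal H$ has finite fat-shattering dimension at every scale.*

This is the classical condition for distribution-free agnostic learning of the forward map (Bartlett et al., 1996; Alon et al., 1997).

### 5.1 Comparison

Joshi et al. (2025), with a method related to that of Syed and Schapire (2007), learn to produce a correct answer with error $O(\log|\mathcal H|/N)$. Pour et al. (2026) and Hanneke et al. (2026) treat infinite classes. Their guarantees concern correctness alone and allow the output distribution to collapse.

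The closest result is that of Wu et al. (2024), for unconditional generation with a VC class of valid sets. They maximize a given functional of the output law under constraints from all hypotheses that fit the data. Their rule, combined with the Pythagorean inequality of Csiszár (1975), essentially gives the noiseless, discrete-metric case of Theorem 3 when there is only one possible measurement. Our results allow every query to be a new measurement and allow noise. Theorem 2 also works from samples alone. There the Pythagorean inequality does not apply, because the posterior need not be reachable by any $K$-selection rule.

Our ingredients have precedents.

- The sampler $\pi_s$ is sampling-importance-resampling (Rubin, 1987), and our potential is close to the contrastive objective of van den Oord et al. (2018).
- Successive exponential tilts appear in maximum entropy estimation (Dudík et al., 2007) and in boosted generators (Grover and Ermon, 2018).
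- Goldwasser et al. (2020) reject test points using hypotheses that agree on the training set but disagree on the test set.
- Hiding the query in an exchangeable batch follows Haussler et al. (1994).
- The hard instances are adapted from one-sided learning (Natarajan, 1987) and coupon-collector lower bounds (Auer and Ortner, 2007).

## 6 Discussion

When quality is measured by likelihood, the statistical cost of consistency is governed by the degradation class and not by the prior. Nothing in the proofs is specific to images, so they apply to any conditioning signal with a forward model in a class of bounded complexity.

The results have limits. They concern violations of the measurements, and they leave intact the trade-offs between perceptual quality and closeness to the original image (Blau and Michaeli, 2018; Cohen et al., 2024). They bound the error under the true degradation only if it lies in $\mathcal H$ or is uniformly close to a member. Theorem 1 is a worst-case statement about reweighting, and it does not cover retraining a generator inside a fitted kernel.

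Finally, the search over $\mathcal H$ may be computationally hard, and $K$ must be large if the generator is rarely close to consistent. A generative pseudoinverse is a natural choice of $g$ for keeping $K$ small. We have not tested this experimentally.

## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- P. Auer, R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 2007.
- P. Bartlett, P. Long, R. Williamson. Fat-shattering and the learnability of real-valued functions. *JCSS*, 1996.
- Y. Blau, T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.
- R. Cohen, I. Kligvasser, E. Rivlin, D. Freedman. Looks too good to be true: an information-theoretic analysis of hallucinations in generative restoration models. *NeurIPS*, 2024.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
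- M. Dudík, S. Phillips, R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
- Y. Ehrlich, N. Berman, A. Shocher. Pseudo-invertible neural networks. arXiv:2602.06042, 2026.
- A. Floros, S.-M. Moosavi-Dezfooli, P. L. Dragotti. Trustworthy image super-resolution via generative pseudoinverse. arXiv:2505.12375, 2025.
- S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- A. Grover, S. Ermon. Boosted generative models. *AAAI*, 2018.
- L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- S. Hanneke, A. Kalai, G. Kamath, C. Tzamos. Actively avoiding nonsense in generative models. *COLT*, 2018.
- S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
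- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.*, 1994.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- B. Natarajan. On learning Boolean functions. *STOC*, 1987.
- A. F. Pour, F. Mansouri, S. Ben-David. Learning with multiple correct answers: regret bounds under different feedback models. arXiv:2602.09402, 2026.
- D. Rubin. Comment on "The calculation of posterior distributions by data augmentation". *JASA*, 1987.
- U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- C. Wu, A. Grama, W. Szpankowski. No free lunch: fundamental limits of learning non-hallucinating generative models. arXiv:2410.19217, 2024.

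## Appendix A: Lemma 1

*Proof.* Let $\hat\mu'$ be the empirical law of an independent copy of the sample. Put

$$\Delta=\sup_h|C_h(\hat\mu)-C_h(\hat\mu')|,\qquad W=(\Delta-2\gamma)_+.$$

Swapping the $j$th pairs of the two samples according to independent signs $\sigma_j$ preserves their joint law. Fix the $2n$ pairs and a cover. Replacing a residual vector by its cover vector changes the root mean squares of the two halves by at most $2\gamma$ in total.

Take a cover vector $(a_j,a'_j)_{j\le n}$ with $\Sigma=\sum_j(a_j^2+a_j'^2)>0$. Let $U,V$ be the root mean squares of its halves after swapping. Then

$$(U-V)^2\le\frac{(U^2-V^2)^2}{U^2+V^2}=\frac{Z^2}{n},\qquad Z=\sum_j\sigma_j\frac{a_j^2-a_j'^2}{\sqrt\Sigma}.$$

If $\Sigma=0$, then $U=V$. The squared coefficients of $Z$ sum to at most one, so $\mathbb Ee^{tZ}\le e^{t^2/2}$. Integrating over a centered Gaussian $t$ of variance $1/2$ gives $\mathbb Ee^{Z^2/4}\le\sqrt2$. Summing over the cover yields $\mathbb Ee^{nW^2/4}\le2\mathcal N$.

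Write $\mathbb E'$ for expectation over the copy. Since $C_h(\mu)^2=\mathbb E'C_h(\hat\mu')^2$, the triangle inequality in $L^2$ gives

$$\sup_h|C_h(\hat\mu)-C_h(\mu)|\le2\gamma+(\mathbb E'W^2)^{1/2}.$$

Jensen's inequality gives $\mathbb E\exp(n\,\mathbb E'W^2/4)\le2\mathcal N$, and Markov's inequality finishes the proof. ∎

## Appendix B: Theorem 1

*Proof.* Let $N$ be the sample size, assume $\kappa<\infty$, and take $L\ge N+2$. For $i,j\in[L]$, define

$$x_i=(0,(i,i^2)),\qquad\mathcal D_j(u,v)=u+\mathrm{ReLU}(2jv_1-v_2+1-j^2).$$

Then $\mathcal D_j(x_i)=\mathbf 1\{i=j\}$. Let $P_j$ be uniform on $\{(x_i,0):i\ne j\}$. Let $g_j(\cdot|0)$ be the equal mixture of $P_j(\cdot|0)$ and the point mass at $x_j$.

Choose $j$ uniformly. Given the sample and the weights, $j$ is uniform on the set $U$ of unseen indices, and $|U|\ge L-N\ge2$. Since $\kappa<\infty$, all the weights $w_i=w(x_i,0)$ are almost surely positive. Normalize them so that $\sum_iw_i=L$, and put

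$$Z_j=w_j+\frac{L-w_j}{L-1}\ge1.$$

On problem $j$, the inconsistency and the divergence are

$$e_j=\frac{w_j}{Z_j},\qquad\kappa_j=\log Z_j+\frac1{L-1}\sum_{i\ne j}\log\frac1{w_i}.$$

Each seen index has $\log(1/w_i)\ge-\log L$. Let $\theta=(|U|-1)/(L-1)$, so that $1-N/(L-1)\le\theta\le1$. Writing a bar for the average over $j\in U$,

$$\overline{\kappa_j}\ \ge\ \overline{\log Z_j}+\theta\,\overline{\log(1/w_j)}-\frac{N\log L}{L-1}\ \ge\ \theta\,\overline{\log(1/e_j)}-\frac{N\log L}{L-1}.$$

Take expectations, use $\log(1/e_j)\ge0$, and apply Jensen's inequality. This gives

$$\kappa\ge\Big(1-\frac N{L-1}\Big)\log\frac1\varepsilon-\frac{N\log L}{L-1}.$$

Letting $L\to\infty$ proves the claim. ∎

## Appendix C: Theorem 2

*Proof.* For the analysis only, draw $x_j^*\sim P(\cdot|y_j)$ and $x'_j\sim\nu(\cdot|y_j)$, independently of everything else given the batch. The position of the query is uniform and independent of the batch, of these images and of the final score. Hence the expectation of any quantity at the query equals the expectation of its average over the batch.

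Let $\mu_s$ be the law obtained by choosing $j$ uniformly and pairing $y_j$ with a sample of $\pi_s(\cdot|y_j)$. Define $\bar\nu$ from $\nu$ in the same way.

**A good event.** Apply Lemma 1, with $\beta=\delta/(T+4)^2$, to the following samples:

- the training pairs;
- the pairs $(x_j^*,y_j)$;
- the pairs $(x'_j,y_j)$, once unconditionally and once conditionally on the batch;
- the pairs drawn in each round, conditionally on the past.

All the conclusions hold on an event $E$ with $\Pr(E^c)\le\delta/(T+4)$. On $E$, condition (1) gives $C_h(\bar\nu)\le B(C_h(\hat P)+2\tau)+2\tau\le b_h$. Likewise, the root mean square residual of the pairs $(x_j^*,y_j)$ is at most $C_h(\hat P)+2\tau\le b_h$.

Let $s=\ell_{h_1}+\dots+\ell_{h_t}$ be the score after any number $t$ of updates, and put $\Lambda=\sum_{i\le t}b_{h_i}^2$. On $E$, we obtain

$$\frac1n\sum_js(x_j^*,y_j)\le\Lambda,\qquad\mathbb E_{\bar\nu}\,s\le\Lambda.\tag{5}$$

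**The potential.** For a measurement $y$ and candidates $x_1,\dots,x_K\sim g(\cdot|y)$, write

$$v_k=e^{-s(x_k,y)},\qquad\bar v=\frac1K\sum_kv_k,\qquad a=-\log\bar v,\qquad r=\min_ks(x_k,y).$$

Then $r\ge0$ and $0\le a-r\le\log K$. Let $A$ and $R$ be the expectations of $a$ and $r$ over fresh candidates, averaged over the batch. The rule $\nu$ returns one of the candidates, so (5) gives $R\le\Lambda$ on $E$.

Let $\omega_k=v_k/(K\bar v)$ be the selection probabilities. Adding $\ell_h$ to the score increases $a$ by

$$-\log\sum_k\omega_ke^{-\ell_h(x_k,y)}\ \ge\ \sum_k\omega_k\big(1-e^{-\ell_h(x_k,y)}\big)\ \ge\ (1-e^{-1})\sum_k\omega_k\ell_h(x_k,y).$$

Thus $A$ increases by at least $(1-e^{-1})C_h(\mu_s)^2$. On $E$, a violating $h$ has $C_h(\mu_s)>3b_h-\tau\ge\frac{17}6b_h$. Since $(1-e^{-1})(17/6)^2>5$, and $A=0$ initially,

$$5\Lambda\le A\le R+\log K\le\Lambda+\log K\quad\text{on }E.\tag{6}$$

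**Consistency.** By (6), $\Lambda\le\frac14\log K$. Each update adds at least $36\tau^2\ge144/n$ to $\Lambda$. So on $E$ there are fewer than $T$ updates, and the loop ends by passing its test. For the final score and every $h$,

$$C_h(\mu_s)\le3b_h+\tau\le3B\,C_h(P)+22B\tau.$$

Off $E$ we have $C_h(\mu_s)\le1$, and $\Pr(E^c)\le1/n\le\tau^2$. Since $\mathbb E\,C_h(\pi)^2=\mathbb E\,C_h(\mu_s)^2$, inequality (2) follows.

**Quality.** Assume $\mathrm{KL}(g)<\infty$, as otherwise there is nothing to prove. By symmetry of the candidates, for every index $i$,

$$\pi_s(x|y)=g(x|y)\;\mathbb E\,\frac{Ke^{-s(x,y)}}{e^{-s(x,y)}+\sum_{k\ne i}v_k}.$$

Bound $e^{-s(x,y)}$ by one in the denominator, average over $i$, and apply Jensen's inequality. Wherever $g(x|y)>0$, this gives

$$\log\frac{\pi_s(x|y)}{g(x|y)}\ge-s(x,y)+\mathbb E\,\varphi(a),\qquad\varphi(a)=-\log\frac{1+(K-1)e^{-a}}K.\tag{7}$$

The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. For $K\ge3$,

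$$\varphi(\log K)=\log\frac{K^2}{2K-1}\ge\frac12\log K.$$

Since $a-r\in[0,\log K]$, it follows that $\varphi(a)\ge\varphi(a-r)\ge(a-r)/2$. Combining this with (5), (6) and (7), on $E$,

$$\frac1n\sum_j\log\frac{\pi_s(x_j^*|y_j)}{g(x_j^*|y_j)}\ \ge\ -\Lambda+\frac{A-\Lambda}2\ \ge\ \frac A5.$$

Choosing a candidate uniformly produces a sample of $g$. Both this rule and $\pi_s$ choose candidate $k$ with probability at least $v_k/K$. Therefore

$$\mathrm{TV}\big(\pi_s(\cdot|y),g(\cdot|y)\big)\le\mathbb E(1-\bar v)\le\mathbb E\,a.$$

Consequently, the batch average of

$$\log\frac{\pi_s(x_j^*|y_j)}{g(x_j^*|y_j)}-\frac15\,\mathrm{TV}\big(\pi_s(\cdot|y_j),g(\cdot|y_j)\big)$$

is nonnegative on $E$. Off $E$ it is at least $-(T+1)$, by (7) and $0\le s\le T$. Its expectation is therefore at least $-\delta$.

Given the batch and the score, each $x_j^*$ still has law $P(\cdot|y_j)$. Passing to the query proves (3) for the random law $\pi_s(\cdot|y)$. The law $\pi(\cdot|y)$ is its average over the algorithm's internal randomness. Both divergences are convex in the sampler, so (3) holds for $\pi$. ∎

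For Remark 2, replace every batch average by an expectation under $q$, and replace the hidden images by an expectation under $P$. The bounds $\mathbb E_Ps\le\Lambda$ and $\mathbb E_\nu s\le\Lambda$ then follow from (1) and the event for the training pairs. Lemma 1 applies to each round with $\mu_s=\pi_s$. The argument on $E$ is otherwise unchanged.

## Appendix D: Theorem 3

We use the following result (Csiszár, 1975, Theorems 2.1 and 2.2). Let $\mathcal C$ be a convex set of probability laws, closed in total variation, that contains a law with finite divergence from $G$. Then $D_{\mathrm{KL}}(\cdot\|G)$ has a minimizer $\Pi$ in $\mathcal C$, and

$$D_{\mathrm{KL}}(Q\|G)\ge D_{\mathrm{KL}}(Q\|\Pi)+D_{\mathrm{KL}}(\Pi\|G)\quad\text{for all }Q\in\mathcal C.\tag{8}$$

*Proof.* Put $\beta=\delta^2/(16n)$ and form the batch as in Algorithm 1. Write $g_j=g(\cdot|y_j)$. Identify a tuple of laws on $\mathcal X$ with a law on $[n]\times\mathcal X$ whose first marginal is uniform. Let $\mathcal C$ consist of the tuples $(\Pi_j)$ with

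$$\frac1n\sum_j\mathbb E_{x\sim\Pi_j}\ell_h(x,y_j)\le(C_h(\hat P)+2\tau)^2\quad\text{for all }h\in\mathcal H.$$

This set is convex and closed in total variation. If some member has finite divergence from $G=(g_j)$, let $\Pi$ be the minimizer. Otherwise take any member, or take $G$ if $\mathcal C$ is empty. These choices ignore the position of the query. For a query in position $j$, output a sample of

$$\tilde\Pi_j=(1-\beta)\Pi_j+\beta g_j.$$

Draw hidden images $x_j^*$ as in Appendix C. Lemma 1 holds for both the training pairs and the hidden pairs on an event $E$ of probability at least $1-2\beta$. On $E$, the tuple $Q$ of point masses at the $x_j^*$ belongs to $\mathcal C$. Averaging over the position of the query gives

$$\mathbb E\,C_h(\pi)^2\le(C_h(P)+3\tau)^2+3\beta\le(C_h(P)+4\tau)^2.$$

Now assume $\mathrm{KL}(g)<\infty$. Then $Q$ almost surely has finite divergence from $G$. On $E$, inequality (8) yields

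$$\Gamma:=\frac1n\sum_j\log\frac{\tilde\Pi_j(x_j^*)}{g_j(x_j^*)}\ \ge\ \log(1-\beta)+\frac1n\sum_jD_{\mathrm{KL}}(\Pi_j\|g_j).\tag{9}$$

In all cases $\Gamma\ge\log\beta$. Hence

$$\mathrm{KL}(g)-\mathbb E\,\mathrm{KL}(\pi)\ge\mathbb E\,\Gamma\ge-2\beta\log(e/\beta)\ge-4\sqrt\beta\ge-\delta.$$

For the last claim, put $\alpha_j=g_j(\mathcal D^{-1}(y_j))$ and $e_j=1-\Pi_j(\mathcal D^{-1}(y_j))$. Then

$$\mathrm{KL}(g_{\mathcal D})=\mathrm{KL}(g)-\mathbb E\log(1/\alpha_1),$$

so we may again assume $\mathrm{KL}(g)<\infty$. Since $C_{\mathcal D}(\hat P)=0$, the average of the $e_j$ is at most $\varepsilon$ on $E$. With $H$ the binary entropy, data processing gives

$$D_{\mathrm{KL}}(\Pi_j\|g_j)\ge(1-e_j)\log(1/\alpha_j)-H(e_j).$$

By (9) and concavity of $H$, on $E$,

$$\Gamma-\frac1n\sum_j\log\frac1{\alpha_j}\ \ge\ \log(1-\beta)-\varepsilon\log\frac1\alpha-\varepsilon\log\frac e\varepsilon.$$

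Off $E$, the left side is at least $\log\beta-\log(1/\alpha)$. Taking expectations and using $2\beta\le\varepsilon$ completes the proof. ∎

## Appendix E: Theorem 4

*Proof.* All problems below have $y=0$. Let $\varepsilon$ be the method's worst-case inconsistency. The function $\psi(t)=t-1-\log t$ is nonnegative and convex, and it exceeds $1/6$ on $[0,1/2]$. For probability vectors $p$ and $\pi$,

$$D_{\mathrm{KL}}(p\|\pi)\ge\sum_{i:\,p_i>0}p_i\,\psi(\pi_i/p_i).\tag{10}$$

We also use $1-1/L\ge4^{-1/L}$ for $L\ge2$.

**The term $\log(1/\delta)$.** Let $g$ be uniform on $[L]$, where $L\ge2$. In problem $0$, the prior is $g$ and $\mathcal D\equiv0$. In problem $j\in[L]$, the prior is uniform on $[L]\setminus\{j\}$ and $\mathcal D=\mathbf 1_{\{j\}}$.

The sample in problem $j$ is the sample in problem $0$ conditioned to avoid $j$. If $\varepsilon\le1/(2L)$, then (10) and Jensen's inequality give

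$$\delta\ \ge\ \frac1L\sum_j\mathbb E_0\,\psi(L\pi_j)\ \ge\ \Big(1-\frac1L\Big)^N\frac1L\sum_j\mathbb E_j\,\psi(L\pi_j)\ >\ \frac{4^{-N/L}}6.$$

This is false for $L=\max\{2,\lceil N\log4/\log(1/(6\delta))\rceil\}$, so $\varepsilon>1/(2L)$ for that $L$. Taking $C\ge36$ ensures $\delta\le1/36$. Hence $\varepsilon$ is at least a constant multiple of $\min\{1,\log(1/\delta)/N\}$.

**The term $d\log(N/d)$.** Let $L=\lceil4N/\log(N/d)\rceil$, which is at least $d$. Choose a uniform $d$-subset $J$ of $[L+d]$. Let $\mathcal D=\mathbf 1_J$, let the prior be uniform on $[L+d]\setminus J$, and let $g$ be uniform on $[L+d]$. Then $\mathrm{KL}(g)\le d/L$.

Let $U\subseteq[L+d]$ be the set of unseen indices, and put $V=|U|-d$. Given the sample, $J$ is a uniform $d$-subset of $U$. We have

$$\mathbb EV=L(1-1/L)^N\ge L\sqrt{d/N},$$

which is at least $16$ when $C$ is large. Given $J$, the indicators counted by $V$ are negatively correlated, so $\operatorname{Var}V\le\mathbb EV$. By Chebyshev's inequality, $V\ge\frac12L\sqrt{d/N}$ with probability at least $3/4$.

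Put $t=L\,\pi(U)/|U|$. The expected inconsistency is $(d/L)\,\mathbb Et$. If $\varepsilon\le d/(8L)$, then $t\le1/2$ with probability at least $3/4$. Keep only the indices in $U\setminus J$ in (10), average over $J$, and use convexity. This gives

$$\frac dL+\delta\ \ge\ \mathbb E\,\mathrm{KL}(\pi)\ \ge\ \mathbb E\Big[\frac VL\,\psi(t)\Big]\ \ge\ \frac1{24}\sqrt{\frac dN}.$$

The left side is at most $(d/N)(1+\log(N/d))$, a contradiction when $C$ is large. So $\varepsilon>d/(8L)$. Combining the two bounds proves the theorem. ∎

## Appendix F: Theorem 5

A class of real functions *$\gamma$-shatters* points $x_i$ if there are levels $t_i$ such that, for every subset of the points, some member is at most $t_i-\gamma$ on the subset and at least $t_i+\gamma$ off it. The fat-shattering dimension at scale $\gamma$ is the supremum of the sizes of such sets.

Alon et al. (1997) show that, for a $[0,1]$-valued class with finite dimension at every scale, the logarithm of the maximum-norm covering number on $n$ points is $O(\log^2n)$ at each fixed radius. Conversely, infinite dimension at scale $\gamma$ forces covering numbers of at least $2^n$ at radius $\gamma/2$.

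*Proof.* Suppose every coordinate has finite dimension at every scale. Products of coordinate covers give $\log\mathcal N=O(\log^2n)$ for each fixed $\gamma>0$. So $\tau$ can be made arbitrarily small, and Theorem 3 gives (4).

Conversely, suppose coordinate $k$ has infinite dimension at some scale. With $e_k$ the $k$th unit vector,

$$2h_k(x)=1+m\,\ell_h(x,0)-m\,\ell_h(x,e_k).$$

By the covering number facts, there is $y\in\{0,e_k\}$ for which the class $\{\ell_h(\cdot,y)\}$ has infinite dimension at some scale. Group the levels into short intervals and apply the pigeonhole principle. We obtain $\gamma>0$ such that, for every $L$, this class $\gamma$-shatters some $2L$ points with a common level.

Suppose a method satisfies (4) with $N$ samples, and take $L>N$. Let $J$ be a uniformly random half of the $2L$ points, and let $h_J$ have low loss on $J$ and high loss off $J$. Let $P_J$ be uniform on $J\times\{y\}$, and let $g$ be uniform on all $2L$ points. Then

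$$C_{h_J}(g)^2\ge C_{h_J}(P_J)^2+\gamma.\tag{11}$$

Let $\bar P$ be the conditional expectation of $P_J$ given the sample. It gives mass $1/L$ to each seen point and at most $1/(2L)$ to each unseen point. So $D_{\mathrm{KL}}(\bar P\|g)$ and $\mathrm{TV}(\bar P,g)$ are both at most $N/L$. The quality guarantee implies

$$\eta\ \ge\ \mathbb E\,\mathrm{KL}(\pi)-\mathrm{KL}(g)=\mathbb E\big[D_{\mathrm{KL}}(\bar P\|\pi)-D_{\mathrm{KL}}(\bar P\|g)\big].$$

By Pinsker's and Jensen's inequalities,

$$\mathbb E\,\mathrm{TV}(\pi,g)\le\sqrt{(\eta+N/L)/2}+N/L.$$

Losses lie in $[0,1]$, so (11) and the consistency guarantee give $\gamma\le\eta+\mathbb E\,\mathrm{TV}(\pi,g)$. Letting $L\to\infty$ yields $\gamma\le\eta+\sqrt{\eta/2}$, which fails for small $\eta$. ∎
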